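\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Pro}[Th]{Proposition}
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Cor}[Th]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Th]{Definition}
\newtheorem{Rem}[Th]{Remark}

\DeclareMathOperator{\signdim}{sign.dim}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\cost}{cost}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\cb}{\bar c}

\begin{document}

\title[The signaling dimension of the cross-polytope]{The signaling dimension of the cross-polytope in almost all dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The signaling dimension of a state space is the least number of classical messages that, with shared randomness, reproduce all of its input-output correlations. For the $d$-dimensional cross-polytope, Bencze and Frenkel proved the lower bound $\lceil\log_2(d+2)\rceil$ and showed that it is within 2 of the truth.

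We prove that their lower bound is the exact value, except possibly when $2^r-D<d\le 2^r-2$ for some integer $r$, where $D$ is a large absolute constant. Thus only $O(\log N)$ of the first $N$ dimensions remain undecided. We also reduce the gap to at most 1 for every $d$, and give explicit ranges of equality, the first of which is $d=15,16$.
\end{abstract}

\maketitle

\section{Preliminaries}

We begin with the few definitions that we need from the general probabilistic model of information theory; see \cite{BF,A,F,FW} for background. A state space is a convex body $K$ in a finite-dimensional real affine space. The one studied in this paper is the cross-polytope $\diamond_d$, the unit ball of the $\ell_1$ norm on $\R^d$.

\begin{Def}
A \emph{measurement} on $K$ is a list $e_1,\dots,e_k$ of affine functions that are nonnegative on $K$ and satisfy $e_1+\dots+e_k=1$. Together with points $p_1,\dots,p_l\in K$, it gives the \emph{transition matrix} $(e_i(p_j))_{i,j}$.
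\end{Def}

\begin{Def}\cite{A}
The \emph{signaling dimension} $\signdim K$ is the least $r$ for which all transition matrices of $K$ lie in the convex hull of the column-stochastic matrices having at most $r$ nonzero rows.
\end{Def}

This convex hull consists of the channels that can be realized by sending one of $r$ classical messages, when the two parties share randomness~\cite{FW}.

\begin{Rem}\label{image}
Passing to an affine image cannot increase the signaling dimension. Every upper bound for $\diamond_d$ therefore holds for all centrally symmetric polytopes with at most $2d$ vertices.
\end{Rem}

Exact values are known for only a few infinite families. The state space of an $r$-level quantum system has signaling dimension $r$~\cite{FW}, while balls~\cite{F} and hypercubes~\cite{BF} have signaling dimension 2.

Throughout, we write $u_+=\max\{u,0\}$, and $f(S)=\sum_{x\in S}f(x)$ for a function $f$ on a finite set.

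\section{Determining the signaling dimension of the cross-polytope}

It is known that $\signdim\diamond_d$ is 2 for $d\le2$~\cite{A}, and 3 for $d=3$~\cite{F} and for $d=4,5$~\cite{KD}. Kai and Dall'Arno~\cite{KD} asked for its value in general. Bencze and Frenkel \cite[Theorems 2.2--2.4]{BF} proved that
\begin{equation}\label{lower}
\signdim\diamond_d\ge\lceil\log_2(d+2)\rceil,
\end{equation}
that $\signdim\diamond_d\le\lfloor(d+3)/2\rfloor$, and that $\signdim\diamond_d\le r$ whenever $r\ge6$ and $d\le2^{r-2}$. The two cases $d=6,7$ were subsequently taken up in the report \cite[Section 10.11.1]{Se}, which we shall not use. We know of no earlier exact value with $d\ge8$.

By these bounds, the largest $d$ for which $r\ge6$ messages suffice lies between $2^{r-2}$ and $2^r-2$. Our main result, Theorem~\ref{main}, is that it equals $2^r-O(1)$. Hence \eqref{lower} is an equality for all but a bounded number of $d$ between any two consecutive powers of 2. The constant is very large, so we first prove an explicit bound, Theorem~\ref{explicit}, which leaves a gap of at most 1 in every dimension.

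Call $f:\{-1,1\}^d\to[0,1]$ \emph{balanced} if its values on each facet of the hypercube $[-1,1]^d$ sum to 1. Given such an $f$, put $W=\supp f$ and $\mu=f/2$. We identify the $2d$ facets with their traces on $W$. So $\mu$ is a probability measure on $W$, and every facet has measure $1/2$. A subset of $W$ is \emph{facial} if some facet contains it.

\begin{Pro}\label{model}
The following are equivalent.

(a) $\signdim\diamond_d\le r$.

(b) For every balanced $f$, there is a random set $X\subseteq W$ with $|X|\le r$ such that $\Prob(X\cap S\ne\emptyset)\ge f(S)$ for all facial sets $S$.

(c) For every balanced $f$ and all weights $w_S\ge0$ on the facial sets, there is a set $X\subseteq W$ with $|X|\le r$ and
\begin{equation}\label{dual}
\sum_{S:\,X\cap S\ne\emptyset}w_S\ge\sum_S w_Sf(S).
\end{equation}
\end{Pro}

\begin{proof}
The equivalence of (a) and (b) is \cite[Proposition 2.1]{BF}, combined with the reduction to balanced functions that precedes it there. The equivalence of (b) and (c) is the minimax theorem.
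\end{proof}

\subsection{An explicit upper bound}

In \cite{BF}, the set $X$ consists of $r$ independent samples, conditioned on meeting every facet. We keep the first $r-1$ samples independent, spend the last point on the facets that they miss, and replace the conditioning by a weighting.

\begin{Th}\label{explicit}
If $r\ge5$ and $d\le\left(\frac34-\frac1{r-1}\right)2^r$, then $\signdim\diamond_d\le r$.
\end{Th}

\begin{proof}
Put $k=r-1\ge4$ and $b=2^{-k}$. The assumption says that $2db\le3-4/k$.

Fix a balanced $f$. Draw $Z_1,\dots,Z_k$ independently from $\mu$, and let $N$ be the number of facets missed by these samples. If $N\le2$, draw $Z_r$ from $\mu$ conditioned on lying in all the missed facets. The condition has positive probability, because for two missed facets $H$ and $G$ we have
\begin{equation}\label{two}
\mu(H\cap G)=\mu(W\setminus(H\cup G))\ge\mu(Z_1)>0.
\end{equation}
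If $N\ge3$, put $Z_r=Z_1$. Let $X=\{Z_1,\dots,Z_r\}$.

We reweight this experiment in proportion to $\omega=(3-N)_+$, noting that $\E\omega\ge3-2db>0$. Let $S$ be a subset of a facet $H$, and put $t=f(S)$ and $v=1-t/2$. By Proposition~\ref{model}, it suffices to show that
\[
\Sigma:=\E\bigl[\omega\,(\mathbf 1_{X\cap S\ne\emptyset}-t)\bigr]\ge0.
\]
We split $\Sigma$ over three events determined by $Z_1,\dots,Z_k$.

The first event, $A$, is that the samples meet $S$. Here we use the concavity estimate from the proof of \cite[Theorem 2.4]{BF}. If $G$ is a facet and $\alpha=f(S\cap G)$, the probability that $A$ occurs and that $G$ or its opposite is missed equals
\[
b\bigl(2-(1-\alpha)^k-(1-t+\alpha)^k\bigr)\le2b(1-v^k)=2b\,\Prob(A).
\]
Thus $\E[N\mathbf 1_A]\le2db\,\Prob(A)$, and $A$ contributes at least $\frac4k(1-t)(1-v^k)$ to $\Sigma$.

The second event is that the samples miss $S$ but meet $H$. Its probability is $v^k-b$. Given the samples, the integrand has expectation $3(t/2-t)$ if $N=0$, and at least $-2t$ otherwise. So this event contributes at least $-2t(v^k-b)$.

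The third event, of probability $b$, is that the samples miss $H$. If $N=1$, then $Z_r\in S$ with probability exactly $t$, so only the case $N=2$ contributes. Let $\pi_G$ be the probability that the missed facets are precisely $H$ and $G$. By \eqref{two}, we have $\mu(H\cap G)\ge\pi_G^{1/k}$. Given such samples, the expectation of the integrand is at least $-t$. It is also at least
\[
-\frac{\mu(H\setminus S)}{\mu(H\cap G)}\ge-\frac{1-t}2\,\pi_G^{-1/k}.
\]
Since $\sum_G\pi_G\le b$ and $2db\le3-4/k\le1+k/4\le2^{k/4}$, H\"older's inequality gives
\[
\sum_G\pi_G^{1-1/k}\le(2d)^{1/k}b^{1-1/k}=4b\,(2db)^{1/k}\le2^{9/4}b.
\]
Hence the third event contributes at least $-b\min\{t,\,2^{5/4}(1-t)\}$.

Now $1-v^k=\frac t2\sum_{i<k}v^i$ and $v^k-b=(1-t)b\sum_{i<k}(2v)^i$. So the first two lower bounds add up to $2t(1-t)Q$, where
\[
Q=\sum_{i=0}^{k-1}\Bigl(\frac1k-2^ib\Bigr)v^i=\sum_{i=0}^{k-2}q_i\,(v^i-v^{i+1})+q_{k-1}v^{k-1}
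\]
and $q_i=(i+1)/k-(2^{i+1}-1)b$. The sequence $q_i$ is concave, with $q_0=1/k-b\ge3b$ and $q_{k-1}=b$, so all $q_i\ge b$. The last expression for $Q$ is a convex combination of the $q_i$ in which $q_0$ has weight $t/2$. Therefore $Q\ge(1+t)b$, and
\[
\Sigma/b\ge2t(1-t)(1+t)-\min\{t,\,2^{5/4}(1-t)\}.
\]
For $t\le1/\sqrt2$ we have $2(1-t^2)\ge1$. For $t\ge1/\sqrt2$ we have $2t(1+t)\ge1+\sqrt2>2^{5/4}$. In both cases $\Sigma\ge0$.
\end{proof}

\begin{Cor}\label{gap}
For every $d\ge1$, we have $\signdim\diamond_d\le\lceil\log_2(d+2)\rceil+1$. Moreover, $\signdim\diamond_d=r$ whenever $r\ge5$ and
\[
2^{r-1}-1\le d\le\Bigl(\frac34-\frac1{r-1}\Bigr)2^r.
\]
\end{Cor}

\begin{proof}
Theorem~\ref{explicit} covers all $d\le2^{r-1}$ when $r\ge5$, which gives the first claim for $d\ge7$. For $d\le6$, use the bound $\lfloor(d+3)/2\rfloor$. The second claim follows from Theorem~\ref{explicit} and \eqref{lower}.
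\end{proof}

For example, the signaling dimension is 5 for $d=15,16$, it is 6 for $31\le d\le35$, and it is 7 for $63\le d\le74$.

\subsection{Transversals of small cost}

Consider a nonempty family of sets of measure $1/2$. Some point lies in at least half of them. Once a point of positive mass lies in none of them, some other point lies in more than half. By iteration, any $2^{j+1}-3$ such sets can be met by $j$ points; this is the recursion behind Sch\"onheim's bound for covering designs~\cite{Sch}. The $2^{j+1}-2$ affine hyperplanes of $\F_2^j$ show that the count is sharp. We shall prove that the same number of points suffices even if we also want to keep a cost under control.

\begin{Def}
An \emph{instance of level $j\ge0$} consists of a finite probability space $(W,\mu)$ without points of mass zero, a finite family $\HH$ of subsets of measure $1/2$ (repetitions allowed), and functions $c_H:H\to[0,\infty)$ for $H\in\HH$. Its \emph{slack} $s$ and its \emph{mean cost} $\cb$ are given by
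\[
s=2^{j+1}-|\HH|,\qquad \cb_H=2\sum_{x\in H}\mu(x)c_H(x),\qquad\cb=\sum_{H\in\HH}\cb_H.
\]
For $X\subseteq W$, put $\cost(X)=\sum_H\min_{x\in X\cap H}c_H(x)$, where an empty minimum is $\infty$. Let $\opt\HH$ be the least cost of a set of at most $j$ points. The instance is \emph{$C$-cheap} if $\opt\HH\le C\cb$.
\end{Def}

In algorithmic language, we are rounding a fractional solution of the non-metric 2-median problem. Such rounding was studied for general $k$-medians by Lin and Vitter~\cite{LV} and by Young~\cite{Y1,Y2}. Like Young, we use potentials that combine the cost with the number of missed sets. The bounds in those papers, however, use more points than we can afford.

Let $Y$ be a sequence of $b$ points, not necessarily distinct, and let $\HH_Y$ be the family of members of $\HH$ that it misses. Put
\[
s(Y)=2^{j+1-b}-|\HH_Y|,\qquad \cb(Y)=\sum_{H\in\HH_Y}\cb_H,
\]
and let $\ell(Y)=\sum_{H\notin\HH_Y}\min_{x\in Y\cap H}c_H(x)$ be the cost paid so far. Suppose that $b\le j$, which is automatic if $s(Y)\ge2$. Then $\HH_Y$ is an instance of level $j-b$, with slack $s(Y)$ and mean cost $\cb(Y)$, and
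\begin{equation}\label{split}
\opt\HH\le\ell(Y)+\opt\HH_Y.
\end{equation}
We write $YZ$ for the concatenation of two sequences. Clearly $\ell(YZ)\le\ell(Y)+\ell(Z)$. A single point $x$ drawn from $\mu$ has $\E s(x)=s/2$ and $\E\ell(x)=\cb/2$.

A \emph{stratified sample} is a sequence $Z=(Z_1,\dots,Z_b)$ of independent random points whose laws have average $\mu$. By the AM--GM inequality, it misses each $H\in\HH$ with probability at most $2^{-b}$. Hence, for every fixed $Y$,
\begin{equation}\label{strat}
\E s(YZ)\ge2^{-b}s(Y),\qquad\E\ell(Z)\le b\cb/2.
\end{equation}
Stratification lets us make sure of progress toward one further goal.

\begin{Lem}\label{sample}
Let $\Delta:W\to[0,u]$.

(a) If $\Delta$ has mean at least $u/2$, then some stratified sample of length $3$ always satisfies $\Delta(Z_1)\ge u/4$.

(b) If $\Delta$ has mean at least $u/8$, then some stratified sample of length $15$ always satisfies $\Delta(Z_1)\ge u/16$.
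\end{Lem}

\begin{proof}
Let $b$ be the required length, and let $U$ be the set where $\Delta$ reaches the required value. In both cases, the assumption on the mean gives $\mu(U)\ge1/b$. Give $Z_1$ the law $\mu(\cdot\mid U)$, and give the other points the law $(b\mu-\mu(\cdot\mid U))/(b-1)$.
\end{proof}

The next lemma shows that an expensive start can be repaired, provided that it has earned a proportional amount of slack.

\begin{Lem}\label{repair}
Let $\theta>0$ and $\theta\ge\cb$. If $s(Y)\ge3+\ell(Y)/\theta$, then $Y$ extends to a sequence $Y'$ with $s(Y')\ge3$ and $\ell(Y')\le144\,\theta$.
\end{Lem}

\begin{proof}
Scale the costs so that $\theta=1$. Let $Y'$ be a longest extension of $Y$ satisfying
\begin{equation}\label{inv}
s(Y')\ge3+(\ell(Y')-108)_+.
\end{equation}
It exists, since $Y$ itself qualifies and \eqref{inv} bounds the length. Suppose that $\lambda:=\ell(Y')>144$.

Give each member met by $Y'$ a weight equal to its contribution to $\ell(Y')$. Apply Lemma~\ref{sample}(a), with $\Delta(x)$ the total weight of the members containing $x$, to obtain $Z$. The total weight $\lambda_0$ of the members missed by $Z$ satisfies $\lambda_0\le3\lambda/4$ and $\E\lambda_0\le\lambda/8$. By convexity, $(\lambda_0-108)_+\le\lambda_0(1-144/\lambda)$. As $\ell(Y'Z)\le\lambda_0+\ell(Z)$, we get
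\[
\E\bigl[3+(\ell(Y'Z)-108)_+\bigr]\le3+\frac{\lambda-144}8+\frac32=\frac{\lambda-108}8\le\E s(Y'Z).
\]
So some outcome $Y'Z$ satisfies \eqref{inv}, contrary to the choice of $Y'$.
\end{proof}

We now show that failure to be cheap survives almost every choice of the first point.

\begin{Lem}\label{spread}
Let $C\ge5000$ and $j\ge1$, and assume that all instances of level less than $j$ and slack at least $3$ are $C$-cheap. Consider an instance of level $j$, with $s\ge0$ and $\cb>0$, that is not $C$-cheap. Let $G$ be the set of points $x$ for which $\HH_x$ is $C$-cheap. Then
\[
\sum_{x\in G}\mu(x)\bigl(1+s(x)_+\bigr)\le500\,C^{-1/3}.
\]
\end{Lem}

\begin{proof}
We first claim that every sequence $Y$ satisfies
\begin{equation}\label{small}
s(Y)\le30+\frac{5000\,\ell(Y)}{C\cb}.
\end{equation}
Suppose that $Y$ does not. Lemma~\ref{sample}(a), applied to $\Delta(x)=\sum_{H\ni x}\cb_H$, gives a stratified triple $Z$ with $\cb(YZ)\le3\cb/4$. Put $\theta=C\cb/625$. By \eqref{strat},
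\[
\E\bigl[s(YZ)-\ell(YZ)/\theta\bigr]\ge\frac{30}8-\frac3{16}>3.
\]
Applying Lemma~\ref{repair} to a suitable outcome, we find a nonempty $Y'$ with $s(Y')\ge3$, $\ell(Y')\le C\cb/4$ and $\cb(Y')\le3\cb/4$. By assumption $\HH_{Y'}$ is $C$-cheap, so \eqref{split} makes $\HH$ $C$-cheap too. This contradiction proves \eqref{small}.

Put $\gamma=\mu(G)$ and $\delta_H=\mu(G\cap H)-\gamma/2$. Let $Z$ now be the stratified pair whose two points have densities $1\pm(\mathbf 1_G-\gamma)$ with respect to $\mu$. It misses $H$ with probability $1/4-\delta_H^2$. Together with \eqref{strat} and \eqref{small}, this gives
\[
\sum_H\delta_H^2=\E s(Z)-s/4\le31.
\]
Call $H$ \emph{exceptional} if $\mu(G\cap H)<\gamma/4$.

Suppose that $\gamma\ge13C^{-1/3}$. There are at most $496/\gamma^2$ exceptional members. For each of them, delete from $G$ the points $x\in H$ with $c_H(x)>C\cb_H$, and call the remaining set $G'$. By Markov's inequality, the deleted measure is at most $248/(C\gamma^2)\le\gamma/8$.

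For $x\in G$, inequality \eqref{split} gives $C\cb<\ell(x)+C\cb(x)$, that is,
\[
\sum_{H\ni x}\bigl(c_H(x)-C\cb_H\bigr)>0.
\]
Integrate this over $G'$. An exceptional $H$ contributes at most 0, by the definition of $G'$. Any other $H$ has $\mu(G'\cap H)\ge\gamma/8$, so it contributes at most $\cb_H(1/2-C\gamma/8)\le0$. This is impossible, since $\mu(G')>0$.

Thus $\gamma<13C^{-1/3}$. By \eqref{small}, the sum in the lemma is at most $31\gamma+2500/C\le500\,C^{-1/3}$.
\end{proof}

\begin{Pro}\label{cheap}
There is an absolute constant $C_0$ such that every instance with slack at least $3$ is $C_0$-cheap.
\end{Pro}

\begin{proof}
Call an instance of level $j$ \emph{$a$-safe} if either $s\ge3$, or $s=2$ and the points lying in no member of $\HH$ have total mass at least $a2^{-j}$. We prove the following, for a sufficiently small absolute constant $a_0>0$:
\begin{center}
\emph{if $0<a\le a_0$, then every $a$-safe instance is $a^{-9}$-cheap.}
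\end{center}
We use induction on $j$, for all $a$ simultaneously. The constants implied by $O(\cdot)$ are absolute. At level 0, a safe instance has $\HH=\emptyset$ and there is nothing to prove.

Take a counterexample of level $j\ge1$. After adding a small constant to all costs, we may assume that they are positive. Put $n=2^j$ and $g=500a^3$. Lemma~\ref{spread} applies with $C=a^{-9}$, and its bound is $g$. By induction, its set $G$ contains every $x$ for which $\HH_x$ is $a$-safe.

\smallskip
\emph{The case $s\ge3$.} The probability measures on $W$ that give every member of $\HH$ measure $1/2$ form a polytope, on which $\cb$ is linear. Replace $\mu$ by a vertex minimizing $\cb$, and delete the points of mass zero. This does not decrease $\opt\HH$, so we still have a counterexample, and now $|W|\le|\HH|+1\le2n$.

A point $x$ lies in no member of $\HH_x$. So every $x\notin G$ has either $s(x)\le1$, or $s(x)=2$ and $\mu(x)<2a/n$. It follows that $3/2\le\E s(x)\le1+4a+g$, which is false for small $a$.

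\smallskip
\emph{The case $s=2$.} Now $|\HH|=2n-2$. Put $\kappa=a/n$. Points lying in no member may be merged and split freely, so we may assume that one of them, $o$, has mass exactly $\kappa$. We pass to a vertex as above, keeping $\mu(o)$ fixed. Then there are fewer than $2n$ points other than $o$.

We first dispose of small $n$. Let $Y$ have length $j-i$ with $i\ge1$, and suppose that $\sigma:=s(Y)\ge2$. Since $s(Yo)=\sigma-2^i$,
\begin{equation}\label{drift}
\sum_{x\ne o}\mu(x)\bigl(s(Yx)-1\bigr)=\frac\sigma2-1+\kappa(2^i+1-\sigma)\ge\kappa(2^i-1).
\end{equation}
As $s(Yx)\le2^i$, the points with $s(Yx)\ge2$ have total mass at least $\kappa$. One of them has $\ell(x)\le\cb/(2\kappa)$. After $j$ such choices no member is missed, so $\opt\HH\le j\cb/(2\kappa)\le n^2\cb/a$. In a counterexample, therefore, $n\ge a^{-3}$. In particular, $j\ge2$ and $\kappa\le a^4$.

Divide the points outside $G\cup\{o\}$ into four classes:
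\[
\begin{array}{ll}
A:\ s(x)=1,\ \mu(x)\ge3\kappa;\qquad& B:\ s(x)=2;\\[2pt]
L:\ s(x)=1,\ \mu(x)<3\kappa;& R:\ s(x)\le0.
\end{array}
\]
We shall see that $A$ and $B$ carry almost all the mass, and that each member of $\HH$ contains about half of $B$. A point of $B$ will then be a good first choice.

\smallskip
\emph{Step 1: masses of single points.} Every $x\in B$ has $\mu(x)<\kappa$, for otherwise $o$ and $x$ would make $\HH_x$ $a$-safe.

Let $x\in A$. Then $\HH_x$ has slack 1 and is not $a^{-9}$-cheap. Since $\mu(\{o,x\})\ge4\kappa$, the instance $\HH_{xy}$ is $a$-safe whenever $s(xy)\ge2$. So Lemma~\ref{spread}, applied to $\HH_x$, gives $\sum_y\mu(y)(s(xy)-1)_+\le g$. On the other hand, $\sum_y\mu(y)(1-s(xy))=1/2$, and $1-s(xy)=n/2$ for $y\in\{o,x\}$. Hence
\begin{equation}\label{pair}
\sum_{y\in U}\mu(y)\bigl(1-s(xy)\bigr)\le\frac{1-a}2+g\qquad(x\in A,\ U\subseteq W\setminus\{o\}).
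\end{equation}
The choice $U=\{x\}$ yields $n\mu(x)\le1-a+2g$.

\smallskip
\emph{Step 2: counting the points.} Put $\beta=\mu(B)-a+\kappa+g$. By \eqref{drift} with $Y$ empty, $\mu(B)-\mu(R)+g\ge a-\kappa$, so $\beta\ge\mu(R)\ge0$. Consequently $\mu(A)\ge1-a-2\beta-\mu(L)$. Our bounds on the masses of single points give
\[
\frac{|A|}n\ge1-4g-4\beta-2\mu(L),\qquad
\frac{|B|}n\ge1+\frac{\beta-\kappa-g}a,\qquad
\frac{|L|}n\ge\frac{\mu(L)}{3a}.
\]
The three left sides sum to less than 2, so
\[
(1-4a)\beta+\Bigl(\frac13-2a\Bigr)\mu(L)\le\kappa+g+4ag.
\]
Thus $\beta$ and $\mu(L)$ are $O(a^3)$, and therefore
\begin{equation}\label{masses}
\mu(A)=1-a+O(a^3),\quad\mu(B)=a+O(a^3),\quad|B|\le(1+O(a^3))\,n.
\end{equation}

\smallskip
\emph{Step 3: every member nearly bisects $B$.} Put $p_H=\mu(A\setminus H)/\mu(A)$. Each point of $A$ misses exactly $n-1=|\HH|/2$ members, so $\sum_Hp_H=|\HH|/2$. If $x$ and $y$ are drawn independently from $\mu(\cdot\mid A)$, then
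\[
\E\bigl[1-s(xy)\bigr]=1-\frac n2+\sum_Hp_H^2=\frac12+\sum_H\Bigl(p_H-\frac12\Bigr)^2.
\]
By \eqref{pair} with $U=A$ and by \eqref{masses}, the left side is at most $1/2+O(a^3)$. Hence $p_H=1/2+O(a^{3/2})$ for every $H$. Since $\mu(H)=1/2$ and the complement of $A\cup B$ has mass $O(a^3)$, we conclude that
\begin{equation}\label{bisect}
\mu(B\cap H)=a/2+O(a^{3/2})\qquad(H\in\HH).
\end{equation}

\smallskip
\emph{Step 4: the first point.} Let $B'=\{x\in B:\mu(x)\ge0.98\kappa\}$. The sum $\sum_{x\in B}(\kappa-\mu(x))$ has positive terms, and it is $O(a^3)$ by \eqref{masses}. So $\mu(B\setminus B')=O(a^3)$.

Draw $x$ from $\mu(\cdot\mid B')$. For small $a$, \eqref{masses} and \eqref{bisect} give $\E\ell(x)\le\cb/a$ and $\E\cb(x)\le2\cb/3$. The instance $\HH_x$ is always $0.99a$-safe, and $0.99^{-9}<1.1$. By \eqref{split} and induction,
\[
\opt\HH\le\frac{\cb}a+1.1\,a^{-9}\cdot\frac23\,\cb<a^{-9}\cb.
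\]
This contradiction completes the proof.
\end{proof}

\subsection{The matching upper bound}

Proposition~\ref{cheap} loses a constant factor, whereas \eqref{dual} allows no loss. A bounded number of stratified samples, taken at the start, will make up the difference.

\begin{Th}\label{main}
There is an absolute constant $D$ such that $\signdim\diamond_d\le r$ whenever $1\le d\le2^r-D$. Consequently,
\[
\signdim\diamond_d=\lceil\log_2(d+2)\rceil
\]
for every $d\ge1$ that lies in none of the intervals $(2^r-D,\,2^r-2]$, $r=2,3,\dots$.
\end{Th}

\begin{proof}
The second claim follows from the first and \eqref{lower}. For the first, we verify Proposition~\ref{model}(c). Fix $f$ and the weights $w_S$.

Call a facial set $S$ \emph{small} if $f(S)\le1/2$, and \emph{large} otherwise. Assign each large set to one facet containing it. For a facet $H$ and $x\in H$, let $c_H(x)$ be the total weight of the sets assigned to $H$ that do not contain $x$. The $2d$ facets then form an instance of level $r$, with
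\[
s\ge2D,\qquad\cb=\sum_{S\text{ large}}w_S(1-f(S)).
\]
Every point lies in exactly $d$ facets, so $s(x)=s/2$ for all $x$.

Let $\Gamma(X)$ be the total weight of the small sets met by $X$, and let $\Lambda(X)$ be that of the large sets missed by $X$. Note that $\Lambda(X)\le\cost(X)$. With $t=\sum_{S\text{ small}}w_Sf(S)$, inequality \eqref{dual} becomes
\begin{equation}\label{goal}
\Gamma(X)-\Lambda(X)\ge t-\cb.
\end{equation}

\smallskip
\emph{Step 1: the small sets.} We construct a number $M\ge\cb$ and a random sequence $Y_0$, of a fixed length at most 240, such that
\begin{equation}\label{start}
\Gamma(Y_0)\ge t-\cb+\frac M8\ \text{ always},\quad\E s(Y_0)\ge2^{-240}s,\quad\E\ell(Y_0)\le120M.
\end{equation}
If $t\le\cb/2$, take $Y_0$ empty and $M=\cb$. If some point $x$ has $\Gamma(x)\ge t+\ell(x)/8$, take $Y_0=(x)$ and $M=\cb+\ell(x)$.

In the remaining case, take $M=\cb$. For a sequence $Y$ with $\Gamma(Y)<t$ and a point $x$ drawn from $\mu$,
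\[
\E\bigl[\Gamma(Yx)-\Gamma(Y)\bigr]\ge\frac t2-\frac{\Gamma(Y)}4\ge\frac t4,
\]
because small sets have measure at most $1/4$. The increment is at most $\Gamma(x)<t+\ell(x)/8$. Truncating it at $t$ therefore lowers its mean by at most $\cb/16\le t/8$. By Lemma~\ref{sample}(b), some stratified sample of length 15 is sure to increase $\Gamma$ by at least $t/16$.

Let $Y_0$ consist of 16 such samples, each chosen given the preceding ones. Once $\Gamma\ge t$, we use independent points of law $\mu$ instead. Then $\Gamma(Y_0)\ge t$, and the other two parts of \eqref{start} follow from \eqref{strat}.

\smallskip
\emph{Step 2: the large sets.} Let $\rho(Y)$ be the sum of $w_S(1-f(S))$ over the large sets missed by $Y$. Large sets have measure more than $1/4$, so $\rho(Y)-\rho(Yx)$ has mean at least $\rho(Y)/4$. By Lemma~\ref{sample}(b), some stratified sample of length 15 is sure to multiply $\rho$ by at most $15/16$.

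Put $\varepsilon=1/(8(144+C_0))$. Append a fixed number of such samples to $Y_0$, enough to make the resulting random sequence $Y$ always satisfy $\rho(Y)\le\varepsilon\cb$. Its length is at most an absolute constant $b$. By \eqref{strat} and \eqref{start}, for any $\theta>\varepsilon M$,
\[
\E\bigl[s(Y)-\ell(Y)/\theta\bigr]\ge2^{1-b}D-(120+b)/\varepsilon.
\]
We choose $D$ so that the right side is at least 3, and fix an outcome $Y$ with $s(Y)\ge3+\ell(Y)/\theta$.

\smallskip
\emph{Step 3: completion.} Redefine the costs using only the large sets missed by $Y$. This does not increase $\ell(Y)$, and the new mean cost is $\rho(Y)\le\theta$. For $X\supseteq Y$, the new cost of $X$ is still at least $\Lambda(X)$.

Lemma~\ref{repair} extends $Y$ to a sequence $Y'$ with $s(Y')\ge3$ and $\ell(Y')\le144\,\theta$. Proposition~\ref{cheap}, applied to $\HH_{Y'}$, extends $Y'$ to a set $X$ of at most $r$ points with $\Lambda(X)\le(144+C_0)\theta$. By \eqref{start}, with $\cb$ denoting the original mean cost,
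\[
\Gamma(X)-\Lambda(X)\ge t-\cb+\frac M8-\frac{\theta}{8\varepsilon}.
\]
Let $\theta$ decrease to $\varepsilon M$. There are only finitely many sets $X$, so one of them satisfies \eqref{goal}.
\end{proof}

\begin{Rem}
The constant $D$ is effective, but we have not tried to optimize it. By \eqref{lower}, no integer smaller than 2 can serve as $D$. We have not decided whether $D=2$ works, that is, whether \eqref{lower} is an equality for every $d$. In any exceptional dimension, Corollary~\ref{gap} shows that the signaling dimension is exactly $\lceil\log_2(d+2)\rceil+1$.
\end{Rem}

\section*{AI declaration}
The new results of this paper, their proofs and the text were produced by an AI system.

\begin{thebibliography}{99}

\bibitem{BF} T.~Bencze and P.~E.~Frenkel: On the signaling dimension of the cross-polytope, arXiv:2610.05924 (2026).

\bibitem{A} M.~Dall'Arno, S.~Brandsen, A.~Tosini, F.~Buscemi and V.~Vedral: No-hypersignaling principle, Phys. Rev. Lett. 119 (2017), 020401.

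\bibitem{F} P.~E.~Frenkel: Classical simulations of communication channels, Quantum 6 (2022), 751.

\bibitem{FW} P.~E.~Frenkel and M.~Weiner: Classical information storage in an $n$-level quantum system, Comm. Math. Phys. 340 (2015), 563--574.

\bibitem{KD} S.~Kai and M.~Dall'Arno: The signaling dimension of two-dimensional and polytopic systems, Quantum Inf. Comput. 24 (2024), 932--944.

\bibitem{LV} J.-H.~Lin and J.~S.~Vitter: $\varepsilon$-approximations with minimum packing constraint violation, Proc. 24th ACM Symposium on Theory of Computing (1992), 771--782.

\bibitem{Sch} J.~Sch\"onheim: On coverings, Pacific J. Math. 14 (1964), 1405--1411.

\bibitem{Se} S.~Senge: LAIF: Autoresearch for the rest of us. A framework for open computational problems, with its results of October and November 2026, arXiv:2612.01141 (2026).

\bibitem{Y1} N.~E.~Young: $K$-medians, facility location, and the Chernoff--Wald bound, Proc. 11th ACM--SIAM Symposium on Discrete Algorithms (2000), 86--95.

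\bibitem{Y2} N.~E.~Young: An improved approximation algorithm for $k$-Median, arXiv:2511.12230 (2025).

\end{thebibliography}

\end{document}
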